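# Near-Optimal Space for the Kolmogorov-Smirnov Statistic on Randomly Ordered Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to polylogarithmic factors, the space needed to estimate the Kolmogorov-Smirnov statistic of a randomly ordered stream. Earlier estimators use Ω(1/ε) words for additive error ε, which is Ω(√n) words at the precision the test needs. We show that Õ(1 + 1/(ε²n)) words suffice for every data set, provided that the order is uniformly random and that the length n and the reference distribution are known in advance. The same holds for two randomly interleaved samples of known sizes, with n the smaller size. At the precision of the test, the space is polylogarithmic. We prove a matching lower bound. We also show that Ω(1/ε) bits are necessary if the order is adversarial, the reference distribution is revealed late, or the two samples arrive one after the other. For those settings we give a linear sketch of ℓ-bit values, of size polynomial in ℓ, whose test has at least the power of the exact test at nearly the same level, up to a chosen failure probability. Its post-processing time is exponential in ℓ.**

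## I. Introduction

A statistical test is most sensitive when it has a great deal of data, which is also when the data are hardest to keep. The Kolmogorov-Smirnov (KS) test shows this tension clearly. It measures the largest gap $D$ between two distribution functions and rejects when $D$ exceeds a constant multiple of $1/\sqrt n$. The longer the stream, the more precisely $D$ must be known.

Lall [1] gave the first streaming algorithms for the test. From quantile $\epsilon$-sketches, they recover $D$ with additive error $3\epsilon$ for one sample and $6\epsilon$ for two. This takes $O(\epsilon^{-1}\log(\epsilon n))$ words, or $O(\sqrt n\log n)$ words at the precision of the test. Lall asked whether that bound can be lowered, and whether the test can be run in less space than any quantile sketch.

This paper answers both questions. The KS test presupposes independent, identically distributed (i.i.d.) observations, and such observations arrive in random order. We show that under random order the statistic itself can be estimated in exponentially less space.

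### A. Applications

**Reporting significance.** A monitor that compares latencies or sensor readings with a baseline usually needs a p-value as well as a verdict. This requires the value of the statistic.

**Tolerant comparison.** With a very large sample, any exact model is eventually rejected. The useful question is then how far the data lie from the model, which is again an estimation problem.

### B. Contributions

Let $M$ be the total stream length and $N$ the size of the smaller sample, so that $M=N=n$ for one sample. The bounds below are for constant failure probability.

- **Estimation in random order (Theorems 1 and 2).** Suppose that the sample sizes and reference distribution are known in advance, and that all $M$ items arrive in uniformly random order. For $1/N\le\epsilon\le1/2$, we estimate $D$ to within $\epsilon$ in one pass using
$$O\Big(\log M+\frac{\log^3M}{\epsilon^2N}\Big)\text{ words}.$$
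For error $\delta/\sqrt N$ this is $O(\delta^{-2}\log^3M)$, in place of $O(\sqrt n\log n)$. The data are arbitrary and may contain ties.
- **Optimality (Theorems 4 and 5).** In the same model, $\Omega(1/(\epsilon^2N))$ bits are necessary whenever $C\log^2N/N\le\epsilon\le N^{-1/2}$, for an absolute constant $C$. Adversarial order, a late reference distribution, or consecutive samples each raise the cost to $\Omega(1/\epsilon)$ bits.
- **Testing in any order (Theorem 3).** For $\ell$-bit values, each stream can be sketched separately, in any order, in $O(\delta^{-2}\ell^3)$ words. The sketches give an estimate of $D$ with an error bar. For i.i.d. data under the null hypothesis, the error bar is $O(\delta/\sqrt N)$. Post-processing takes time exponential in $\ell$.

**Organization:** Section II reviews earlier work and Section III sets up the problem. Sections IV and V treat one and two samples. Section VI chooses $\epsilon$ for the test, Section VII proves the lower bounds, and Section VIII concludes.

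## II. Related Work

Lall's algorithms improve whenever quantile sketches do. The Greenwald-Khanna sketch [2] is optimal among deterministic comparison-based sketches [3]. Randomization gives $O(\epsilon^{-1}\log\log(1/\epsilon))$ words [4], and $O(1/\epsilon)$ words suffice over a bounded integer universe [5]. No such improvement can go below $1/\epsilon$. The other KS estimators we know of, such as [6] and those surveyed in [7], also need $\Omega(1/\epsilon)$ space. For $M=O(N)$, our bound is asymptotically smaller whenever $\log^3N/N\ll\epsilon\ll1/\log N$.

The closest work is by Lebeda and Tětek [7]. Using $O(\epsilon^{-2})$ i.i.d. samples and $O(\log^4(1/\epsilon))$ words, they decide whether a source equals a known distribution or is $\epsilon$-far from it in Kolmogorov distance. They do not estimate the statistic, and they leave the two-sample case open. We borrow their central idea: an interval of small probability needs few samples, so such intervals can be examined one after another. Their intervals come from the reference distribution. Ours are learned from the data, and our measurements are added up into an estimate at every point. Random order has long been known to help in finding a single quantile [8], [9]. Cutting a random stream into slots of random size is also a known device [10].

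Our lower bound embeds a hide-and-seek problem in the sense of Shamir [11], and its proof follows the strong data processing approach of Braverman et al. [12]. The needle problem has a bound of the same form [13]. However, the KS statistic of its null instance fluctuates by about $n^{-1/2}$, which would hide the smaller errors considered here.

The sketch in Theorem 3 is built from standard parts: the dyadic decomposition used for quantiles under deletions [14], [15], [16], and the inner-product estimator of Alon et al. [17]. What we add is the observation that the sketched difference has small Euclidean norm under the null hypothesis.

## III. Preliminaries

### A. Problem Definition

Let $F_n$ and $G_m$ be the empirical distribution functions of $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$, and let $F$ be a continuous distribution function. The one-sample and two-sample statistics are
$$D_n=\sup_x|F_n(x)-F(x)|,\qquad D_{n,m}=\sup_x|F_n(x)-G_m(x)|.$$
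We write $D$ for either one. Put $s=n^{-1/2}$ for one sample and $s=(1/n+1/m)^{1/2}$ for two. The test rejects at level $\alpha$ when $D>K_\alpha s$, where $K_\alpha$ is the tabulated critical value.

A stream is in *random order* if it is a uniformly random permutation of a fixed data set. With two samples, all $M=n+m$ items are permuted together and each is labeled with its sample. Two randomly ordered streams that can be read side by side reduce to this case: read next from each with probability proportional to its number of unread items.

The failure probability is $\beta\in(0,1/2]$. A word holds one stream value or $O(\log(M/\beta))$ bits. As in [1], we do not charge for evaluating $F$.

To treat both tests together, give each $X_i$ weight $1/n$ and each $Y_i$ weight $-1/m$. For a set $A$ of items, let $W(A)$ be the sum of its weights and let its *mass* $\mu(A)$ be the sum of their absolute values. Each item has mass at most $1/N$, and the total mass is at most 2. Let $H(x)$ be the total weight of the items with value at most $x$. Then
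$$D=\sup_x|H(x)-\Phi(x)|,$$
where $\Phi=F$ for one sample and $\Phi\equiv0$ for two.

To break ties, give each arriving item an independent uniform tag from $\{1,\dots,\lceil M^2/\beta\rceil\}$. Its *key* is the pair (value, tag), ordered lexicographically. The keys are distinct except with probability $\beta/2$. They are independent of the arrival order, so we condition on them and assume that they are distinct. We add the keys $\pm\infty$ and write $\operatorname{val}(a)$ for the value of a key $a$. An *interval* $(a,b]$ is a range of keys, identified with the items in it. Intervals give at most $M^2$ different nonempty sets of items.

### B. Quantile Sketches

We use the following form of the Greenwald-Khanna guarantee [2]. For $0<\theta<1$, a deterministic comparison-based algorithm reads at most $M$ distinct keys in $O(\theta^{-1}\log M)$ words. It yields a nondecreasing step function, with jumps only at stored keys, that differs from the rank function by at most $\theta$ times the number of keys read. This function is the lower rank bound of the last stored key at or below the query.

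A *$\theta$-summary* of a set $A$ consists of one such sketch and one exact count for each sample. It gives $\mu(A)$ exactly. It also gives step functions $\hat W_A(x)$ and $\hat\mu_A(x)$ within $\theta\mu(A)$ of $W(A\cap(-\infty,x])$ and $\mu(A\cap(-\infty,x])$.

*Observation 1:* From a $\frac1{10k}$-summary of $A$ one can partition the keys into at most $k$ intervals $I$, each with $\mu(A\cap I)\le1.2\,\mu(A)/k+1/N$.

*Proof:* If $A$ is empty, use one interval. Otherwise put $c_0=-\infty$ and $c_k=\infty$, and for $0<j<k$ let $c_j$ be the least key with $\hat\mu_A(c_j)\ge j\mu(A)/k$. The mass of $A$ strictly below $c_j$ is at most $(j+0.1)\mu(A)/k$. The mass at or below $c_{j-1}$ is at least $(j-1.1)\mu(A)/k$. The item at $c_j$ adds at most $1/N$. ■

### C. Random Slots

We cut the stream into $Q$ consecutive *slots*. When a slot begins, its size is drawn from the binomial distribution whose parameters are the number of unread items and the reciprocal of the number of remaining slots. This needs $O(1)$ words. The sizes are multinomial, and given the sizes the partition is uniform. Hence, in a randomly ordered stream, *each item falls in a uniformly random slot, independently of the other items*.

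We use Bernstein's inequality [18] in the following form. Suppose that independent variables each take values in a set $\{0,z_i\}$ with $|z_i|\le u$, and have total variance at most $v$. Then, except with probability $2e^{-\lambda}$, their sum differs from its mean by at most
$$\sqrt{2v\lambda}+u\lambda.\tag{1}$$

## IV. One-sample Test

The algorithm never stores an approximation to the whole of $H$. It divides the keys into $B$ *cells* and counts each cell over the entire stream. Inside each cell it sweeps from left to right, by a depth-first traversal of a binary tree that it builds as it goes. Only the current root-to-node path and two running maxima are kept.

Each node is measured only while it is on this path. A light node is therefore observed briefly and a heavy node for a long time. The two effects balance, so that all nodes are measured with about the same variance.

We describe and analyze the algorithm for general weights, so that Section V can reuse it. Set
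$$\eta=\frac\epsilon7,\qquad\lambda=\ln\frac{12M^3}\beta,\qquad h=\Big\lceil\log_{4/3}\frac2\eta\Big\rceil,\qquad T=\Big\lfloor\frac{\eta N}{2400h\lambda}\Big\rfloor.$$
If $T=0$, we simply build an $\eta/2$-summary of the whole stream, as in [1]. It determines $H$, and hence $D$, to within $\eta$. From now on assume $T\ge1$, and put $Q=2T+1$ and $B=\lceil48/(\eta T)\rceil$. Then
$$\frac{Q\lambda}N\le\frac{3T\lambda}N\le\frac\eta{800h}.\tag{2}$$
The slots are $A_0,\dots,A_{2T}$. Slot 0 and the odd slots are *guide slots*, and they alone determine the cells and trees. The other slots are *counting slots*.

**Algorithm 1** Sweep

**Input:** a randomly ordered stream, its sample sizes, and $\Phi$
**Output:** $\hat D$, an estimate of $D$

1. Build a $\frac1{10B}$-summary of $A_0$. Use Observation 1 to form at most $B$ cells $(c_{j-1},c_j]$.
2. For the rest of the stream, count exactly the items of each sample in each cell.
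3. Give each cell $j$ a stack holding that cell as its root. Set $\mathit{up}_j=\mathit{down}_j=-\infty$.
4. In round $t=1,\dots,T$, do the following simultaneously for every cell $j$ whose stack is nonempty. Let $I=(a,b]$ be the top of its stack.
   - (a) During slot $2t-1$, build a $\frac1{20}$-summary of $I\cap A_{2t-1}$.
   - (b) During slot $2t$, for every node $J$ on the stack, add $W(J\cap A_{2t})$ to $\mathit{sum}(J)$ and add 1 to $\tau(J)$. Both start at zero.
   - (c) If $Q\mu(I\cap A_{2t-1})>2\eta$, split $I$ into children $(a,z]$ and $(z,b]$ by Observation 1 with $k=2$. Push the left child and end this cell's round.
   - (d) Otherwise $I$ is a *leaf*. Let $S(I)$ be the sum of $\mathit{est}(J)$ over the left siblings $J$ of the nodes on the stack. If $\operatorname{val}(a)<\operatorname{val}(b)$, set
   $$\mathit{up}_j=\max\{\mathit{up}_j,\ S(I)-\Phi(\operatorname{val}a)\},\qquad\mathit{down}_j=\max\{\mathit{down}_j,\ \Phi(\operatorname{val}b)-S(I)\}.$$
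   - (e) Pop nodes until a left child $J$ has been popped or the stack is empty. In the first case, store $\mathit{est}(J)=Q\cdot\mathit{sum}(J)/\tau(J)$ with the parent of $J$, and push the right sibling of $J$.
5. Let $O_j=\hat W_{A_0}(c_{j-1})+W((-\infty,c_{j-1}]\setminus A_0)$. The second term is known from step 2.
6. Return $\hat D=\max_j\max\{\mathit{up}_j+O_j,\ \mathit{down}_j-O_j\}$.

Here $\Phi(\pm\infty)$ denotes the limits of $\Phi$. The algorithm gives up if a stack ever exceeds $h+1$ nodes.

*Observation 2:* Except with probability $2M^3e^{-\lambda}$, every interval $I$ and every guide slot $A$ satisfy
$$|Q\mu(I\cap A)-\mu(I)|\le\frac{\mu(I)+\eta}{20}.\tag{3}$$

*Proof:* Apply (1) with $u=Q/N$ and $v=Q\mu(I)/N$. By (2), the deviation is at most
$$\frac{\sqrt{\mu(I)\eta}}{20}+\frac\eta{800}\le\frac{\mu(I)+\eta}{40}+\frac\eta{800}.$$
Take a union bound over at most $M^2$ sets and $T+1\le M$ slots. ■

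Since (3) holds for all intervals at once, it applies to the intervals that the algorithm chooses adaptively.

*Observation 3:* Suppose that (3) holds. Then every cell has mass at most $\eta T/8$, every leaf has mass at most $3\eta$, and every node other than a root has mass at least $\eta/4$. Every tree has depth at most $h$ and is fully traversed within $T$ rounds.

*Proof:* Applying (3) to all the keys gives $Q\mu(A_0)\le2.15$. Also $Q/N\le\eta/800$ by (2). For a cell $I$, Observation 1 and (3) give
$$0.95\,\mu(I)-0.05\,\eta\le Q\mu(I\cap A_0)\le\frac{2.58}B+\frac\eta{800}.$$
Hence $\mu(I)\le3/B+\eta/16\le\eta T/8$.

If $I$ is a leaf, then $0.95\,\mu(I)-0.05\,\eta\le2\eta$, so $\mu(I)\le3\eta$.

If $I$ is split, then $1.05\,\mu(I)+0.05\,\eta>2\eta$, so $\mu(I)>\eta$. For either child $I'$, Observation 1 and (3) give
$$0.95\,\mu(I')-0.05\,\eta\le0.6\,\big(1.05\,\mu(I)+0.05\,\eta\big)+\frac\eta{800}.$$
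Using $\eta<\mu(I)$, we get $0.95\,\mu(I')\le0.712\,\mu(I)$, and so $\mu(I')\le\frac34\mu(I)$. Each child therefore has mass at least $\mu(I)/4>\eta/4$.

A node split at depth $d$ satisfies $\eta<2(3/4)^d$, so $d<h$.

Finally, once the root has been split, the childless nodes of the tree built so far partition the cell. Each has mass at least $\eta/4$, so there are at most $T/2$ of them. The tree thus never has more than $T$ nodes, and one new node is visited in each round. ■

*Observation 4:* Except with probability $\beta/2$, inequality (3) holds and every leaf $I=(a,b]$ of every cell $j$ satisfies
$$|O_j+S(I)-W((-\infty,a])|\le3\eta.$$

*Proof:* Let $E$ be the set of items in counting slots, and let $I^-=(c_{j-1},a]$. We bound three errors by $\eta$ each.

*The offset.* Under (3),
$$|O_j-W((-\infty,c_{j-1}])|\le\frac{\mu(A_0)}{10B}\le\frac{2.15}{10BQ}\le\eta.$$

*The restriction to $E$.* Each item lies in $E$ independently with probability $T/Q\ge1/3$. For an interval $J$ with $\mu(J)\le\eta T$, apply (1) with $u=3/N$ and $v=3\eta T/N$. By (2),
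$$\Big|\frac QT\,W(J\cap E)-W(J)\Big|\le\frac\eta{20}+\frac\eta{800}\le\eta.$$
This holds for all such $J$ except with probability $2M^2e^{-\lambda}$. Under (3) it applies to $J=I^-$, which lies inside a cell.

*The sweep.* Condition on the contents and internal order of the guide slots, and suppose that (3) holds. This fixes $E$, the trees, and the rounds that each node spends on its stack. The items of $E$ still fall independently and uniformly into the $T$ counting slots.

The interval $I^-$ is the disjoint union of the left siblings $J_1,\dots,J_d$ used in step 4(d), where $d\le h$. An item of $J_i\cap E$ with weight $w$ contributes $Qw/\tau(J_i)$ to $S(I)$ with probability $\tau(J_i)/T$, and contributes nothing otherwise. These contributions are independent and at most $Q/N$ in absolute value. Their sum has mean $\frac QTW(I^-\cap E)$.

The items of $J_i\cap E$ contribute variance at most
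$$\frac{Q^2}{T\,\tau(J_i)}\sum w^2\le\frac{3Q}N\cdot\frac{\mu(J_i)}{\tau(J_i)}\le\frac{9\eta Q}N.$$
The last step holds because $\tau(J_i)$ is the number of nodes in the subtree of $J_i$. Thus $J_i$ is a union of at most $\tau(J_i)$ leaves, each of mass at most $3\eta$.

So (1) applies with $u=Q/N$ and $v=9h\eta Q/N$. By (2), except with probability $2e^{-\lambda}$,
$$\Big|S(I)-\frac QT\,W(I^-\cap E)\Big|\le0.15\,\eta+\frac\eta{800}\le\eta.$$
For a leaf that is a root, this error is zero. Every other leaf contains an item, so there are at most $M$ of them.

Together with Observation 2, the total failure probability is at most $(2M^3+2M^2+2M)e^{-\lambda}\le\beta/2$. ■

**Theorem 1:** Let $1/n\le\epsilon\le1/2$, and let $n$ and $F$ be known in advance. For every data set presented in random order, the algorithm above returns $\hat D$ with $|\hat D-D_n|\le\epsilon$ with probability at least $1-\beta$. It makes one pass, accesses stream values only through comparisons and evaluations of $F$, and uses
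$$O\Big(\Big(1+\frac{\log(1/\epsilon)\log(n/\beta)}{\epsilon^2n}\Big)\log n\Big)\text{ words}.$$

*Proof:* The case $T=0$ was handled above. For $T\ge1$, with probability at least $1-\beta$ the keys are distinct and the conclusion of Observation 4 holds. Assume this.

The leaves partition the keys. Hence the ranges $[\operatorname{val}a,\operatorname{val}b)$, taken over the leaves $(a,b]$ with $\operatorname{val}a<\operatorname{val}b$, cover each real number exactly once. On the range of a leaf $I$ of cell $j$, define $\hat H(x)=O_j+S(I)$.

For $x$ in this range, every item with key at most $a$ has value at most $x$, and every item with value at most $x$ has key at most $b$. So $H(x)$ differs from $W((-\infty,a])$ by at most $\mu(I)\le3\eta$. By Observation 4,
$$\sup_x|\hat H(x)-H(x)|\le6\eta.$$

Since $\Phi$ is continuous and nondecreasing, the supremum of $|\hat H-\Phi|$ over this range is
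$$\max\{O_j+S(I)-\Phi(\operatorname{val}a),\ \Phi(\operatorname{val}b)-O_j-S(I)\}.$$
Step 6 therefore returns $\sup_x|\hat H(x)-\Phi(x)|$, which is within $6\eta$ of $D$. Rounding the stored estimates and values of $\Phi$ to $O(\log M)$ bits adds at most $\eta$. The total error is at most $7\eta=\epsilon$. The space bound is proved next. ■

### A. Computational Analysis

Suppose that $T\ge1$. The summary of $A_0$ takes $O(B\log M)$ words. Each cell needs $O(\log M)$ words for its current summary and $O(h)=O(\log M)$ words for its stack, since $\mathit{sum}(J)$ can be kept as one integer count per sample. As $T\ge\eta N/(4800h\lambda)$, we have $B=O(1+h\lambda/(\eta^2N))$.

If $T=0$, the single summary takes $O(\eta^{-1}\log M)$ words, and $\eta^{-1}<2400h\lambda/(\eta^2N)$.

In both cases the number of words is
$$O\Big(\Big(1+\frac{\log(1/\epsilon)\log(M/\beta)}{\epsilon^2N}\Big)\log M\Big).\tag{4}$$

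## V. Two-Sample Test

### A. Interleaved Samples

**Theorem 2:** Let $n$ and $m$ be known in advance, and let $1/N\le\epsilon\le1/2$. For every pair of data sets presented together in random order, a one-pass comparison-based algorithm estimates $D_{n,m}$ to within $\epsilon$ with probability at least $1-\beta$. Its space is given by (4).

*Proof:* Run the algorithm of Section IV with $\Phi\equiv0$. That section used only the facts that each item has mass at most $1/N$, that the total mass is at most 2, and that $\Phi$ is continuous and nondecreasing. ■

The bound depends only logarithmically on the larger sample size, so the two sizes may be very different.

### B. Separately Sketched Samples

In the setting of [1], the streams are summarized separately and may arrive in any order. Theorem 5 below shows that a worst-case error of $\epsilon$ then costs $\Omega(1/\epsilon)$ bits. We can still do much better by reporting an error bar that is always valid and is short on the data that matter for the test.

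In this subsection the values are $\ell$-bit integers, which covers fixed-precision numbers under an order-preserving encoding. A word has $O(\ell+\log M)$ bits, and $d_{TV}$ denotes total variation distance.

**Theorem 3:** Let $0<\delta\le1$. There is a linear sketch of
$$O\big(\delta^{-2}\ell^2\log(1/\beta)\,(\ell+\log(1/\beta))\big)\text{ words}$$
with the following property. If two streams are sketched separately with a shared random seed, in any order, then the sketches determine numbers $\hat D$ and $R$ such that:

1. For every pair of data sets, $|\hat D-D|\le R$ with probability at least $1-\beta$.
2. If the data sets are independent i.i.d. samples from distributions $P$ and $P'$, then with probability at least $1-2\beta$,
$$|\hat D-D|\le R\le\delta\,\big(s+d_{TV}(P,P')\big).$$

The same holds for one sample and a reference distribution $P'$ on the $\ell$-bit integers that is revealed after the stream.

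*Proof:* Index a vector $v$ by the dyadic intervals of lengths $1,2,\dots,2^{\ell-1}$. Let $v_I$ be the fraction of the first sample in $I$ minus the fraction of the second. For one sample, subtract $P'(I)$ instead, and read $1/m$ as 0 below.

Each of the $2^\ell-1$ proper prefixes of the universe is a disjoint union of at most $\ell$ dyadic intervals. So $D=\max_y|\langle v,y\rangle|$ over $2^\ell-1$ fixed vectors $y$, each with Euclidean norm $\|y\|\le\sqrt\ell$.

Let $\sigma$ be a vector of 4-wise independent random signs. For any $y$, the product $\langle\sigma,v\rangle\langle\sigma,y\rangle$ has mean $\langle v,y\rangle$ and variance at most $2\|v\|^2\|y\|^2$ [17]. Each stream maintains the counter $\sum_i\sum_{I\ni X_i}\sigma_I$ for its own items. The number $\langle\sigma,v\rangle$ is obtained from these counters and the stream lengths, or from one counter and $P'$.

Average
$$k=\big\lceil36\,\delta^{-2}\ell^2\big(2+\sqrt{\ln(1/\beta)}\big)^2\big\rceil$$
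independent copies. By Chebyshev's inequality, the error exceeds $3\|v\|\|y\|/\sqrt k$ with probability at most $2/9$. Taking the median of $O(\ell+\log(1/\beta))$ such averages lowers this probability to $\beta2^{-\ell}$.

With probability at least $1-\beta$, the error bound thus holds for all prefix vectors and also for $y=v$. The latter gives an estimate $V$ with $\frac12\|v\|^2\le V\le\frac32\|v\|^2$, because $k\ge36$. Let $\hat D$ be the largest absolute prefix estimate, and put $R=3\sqrt{2\ell V/k}$. Then
$$|\hat D-D|\le3\|v\|\sqrt{\ell/k}\le R\le6\|v\|\sqrt{\ell/k}.$$
This proves the first claim.

For the second claim, note that the intervals of each length partition the universe. Hence
$$\|\mathbb Ev\|\le2\sqrt\ell\,d_{TV}(P,P'),\qquad\mathbb E\|v-\mathbb Ev\|^2\le\sum_I\Big(\frac{P(I)}n+\frac{P'(I)}m\Big)=\ell s^2.$$
Changing one observation moves $v$ by at most $\sqrt{2\ell}/n$ or $\sqrt{2\ell}/m$, and the squares of these bounds sum to $2\ell s^2$ over all observations. By McDiarmid's inequality [18], with probability at least $1-\beta$,
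$$\|v-\mathbb Ev\|\le s\sqrt\ell\,\big(1+\sqrt{\ln(1/\beta)}\big).$$
In that case $\|v\|\le\sqrt\ell\,(2+\sqrt{\ln(1/\beta)})(s+d_{TV}(P,P'))$, and the choice of $k$ gives the bound on $R$. ■

### C. Computational Analysis

Each sign vector in Theorem 3 has a seed of $O(\ell)$ bits, so the seeds take no more space than the counters, up to a constant factor. The final step enumerates all prefixes. It needs little extra space, but its running time is $2^\ell$ times a polynomial in the size of the sketch.

## VI. Picking ε

The test compares $D/s$ with $K_\alpha$, so a precision of $\delta$ on that scale calls for $\epsilon=\delta s$. Note that $s\ge N^{-1/2}$.

**Random order.** Let $N^{-1/2}\le\delta\le1/3$ and $\beta\ge M^{-O(1)}$. Theorems 1 and 2 then use $O(\delta^{-2}\log^3M)$ words. With probability at least $1-\beta$, the resulting decision agrees with the exact test on any data set for which $|D/s-K_\alpha|>\delta$.

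**Any order.** With the sketch of Theorem 3, reject when $\hat D+R>K_\alpha s$. Any data set that the exact test rejects is then rejected with probability at least $1-\beta$. So against every alternative, the power is at least that of the exact test minus $\beta$. Under the null hypothesis, the probability of rejection is at most
$$\Pr[D>(K_\alpha-2\delta)s]+2\beta.$$
Rounding continuous data to $\ell$ bits can only decrease $D$, and Kolmogorov's limit law has a bounded density. The level is therefore at most $\alpha+O(\delta)+2\beta+o(1)$ as $N\to\infty$.

**Distance between distributions.** With $O(\epsilon^{-2})$ i.i.d. samples, an empirical distribution function is within $\epsilon/4$ of the true one with probability at least $0.95$ [19]. Apply Theorem 1 or 2 with error $\epsilon/2$ and $\beta=0.1$. This estimates the Kolmogorov distance between two distributions to within $\epsilon$, with probability at least $0.8$, from $O(\epsilon^{-2})$ samples and in $O(\log^3(1/\epsilon))$ words. One distribution may be known, or both may be sampled side by side. Compared with [7], this gives an estimate in place of an identity test and saves a logarithmic factor.

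## VII. Lower Bounds

In this section an algorithm keeps $S$ bits between items and must succeed with probability at least $2/3$ on every data set. It need not be comparison-based. It may know its position in the stream and use a free random string.

All the bounds use one family of data sets. Let $F$ be uniform on $[0,n]$. For an integer $r$ with $2\le r\le n/2$, form $g=\lfloor n/r\rfloor\ge n/(2r)$ *bins* $[(i-1)r,ir)$. Each bin receives exactly $r$ items, and each of these has a sign. An item with sign $+1$ lies at offset $r/4$ in its bin, and an item with sign $-1$ lies at offset $3r/4$. The remaining $n-gr$ items lie at the half-integers between $gr$ and $n$.

Let $Z_i$ be the sum of the signs in bin $i$, so that $p_i=(r+Z_i)/2$ of its items are positive. The function $n(F_n-F)$ vanishes at the bin boundaries. Its extreme values within bin $i$ are among $-r/4$, $p_i-r/4$, $p_i-3r/4$ and $r/4$. Beyond the bins its absolute value is at most $1/2$. Hence
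$$nD_n=\frac r4+\frac12\max_i|Z_i|.\tag{5}$$

**Theorem 4:** There is an absolute constant $C$ such that the following holds for all sufficiently large $N$ and all $C\log^2N/N\le\epsilon\le N^{-1/2}$. Any algorithm that estimates $D$ to within $\epsilon$ in $p$ passes over a randomly ordered stream has
$$pS=\Omega\Big(\frac1{\epsilon^2N}\Big).$$
This holds for two interleaved samples, and for one sample with $F$ uniform and known in advance.

*Proof:* We first treat one sample, allowing $\epsilon$ to be as large as $2n^{-1/2}$. Put
$$\Delta=\epsilon n,\qquad k=\lceil2\log_2n\rceil,\qquad\gamma=1/k,\qquad r=\lceil8\Delta k\rceil.$$
For large $C$ and $n$, we have $\Delta\ge8k\ln n$ and $k\le r\le9\Delta k\le n/2$.

*A detection problem.* Under $P_0$, all signs are independent and unbiased. Under $P_i$, for $1\le i\le g$, they are independent, but those in bin $i$ have mean $\gamma$. By Hoeffding's inequality, a bin sum differs from its mean by $\gamma r/4$ or more with probability at most $2e^{-\gamma^2r/32}\le2n^{-2}$.

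By (5), except with probability $2/n$, we have $nD_n<r/4+\gamma r/8$ under $P_0$ and $nD_n>r/4+3\gamma r/8$ under $P_i$. Since $\Delta\le\gamma r/8$, the algorithm distinguishes $P_0$ from each $P_i$ with error probability at most $1/3+2/n$.

*Fixing the order.* Cut the stream positions into blocks of length $q=\lfloor nk/(6r)\rfloor$, the last possibly shorter. Since $q\ge nk/(12r)$, there are $L\le13r/k$ blocks. A given block receives $k$ or more items of a given bin with probability at most
$$\binom rk\Big(\frac qn\Big)^k\le\Big(\frac e6\Big)^k\le n^{-2}.$$
There are $gL\le n$ such pairs, so this happens for some pair with probability at most $1/n$.

The order and the algorithm's random string are independent of the signs. By averaging, we can fix both so that two conditions hold. First, no block has $k$ items from one bin. Second, the error probability under $P_0$ plus the average error probability under $P_1,\dots,P_g$ is at most $3/4$.

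Let $\Pi$ list the memory contents at the end of every block in every pass, and let $\Pi_i$ be its law under $P_i$. The list determines the answer, so the average of $d_{TV}(\Pi_0,\Pi_i)$ over $i\ge1$ is at least $1/4$. Pinsker's inequality and convexity give
$$\sum_{i=1}^g\mathrm{KL}(\Pi_0\,\|\,\Pi_i)\ge\frac g8.\tag{6}$$

*Bounding the divergence.* Below, expectations and information are taken under $P_0$, with natural logarithms. Let $\xi_{ji}$ be the vector of signs of bin $i$ that lie in block $j$, and put $\rho(\xi)=\prod_t(1+\gamma\xi_t)$. The likelihood ratio of $P_i$ to $P_0$ is $\prod_j\rho(\xi_{ji})$.

An event $\{\Pi=z\}$ imposes a separate condition on the signs of each block, namely that they carry the listed starting states to the listed ending states. The blocks therefore remain independent given $\Pi$, and
$$\frac{\Pi_i(z)}{\Pi_0(z)}=\prod_j\rho_{ji}(z),\qquad\text{where }\rho_{ji}(z)=\mathbb E[\rho(\xi_{ji})\mid\Pi=z].$$
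Each $\rho_{ji}$ has mean 1 and is at least $(1-1/k)^k\ge1/4$. Using $x-1-\ln x\le(x-1)^2/x$, we obtain
$$\mathrm{KL}(\Pi_0\,\|\,\Pi_i)=\sum_j\mathbb E[\rho_{ji}-1-\ln\rho_{ji}]\le4\sum_j\mathbb E(\rho_{ji}-1)^2.\tag{7}$$

The function $\rho$ has at most $k$ arguments, and changing one of them changes it by at most $2e/k$. The bounded differences inequality [18] gives $\ln\mathbb Ee^{t(\rho-1)}\le t^2e^2/(2k)$ for all real $t$. For any law $\nu$ of $\xi_{ji}$, the variational formula for divergence then gives
$$t\,(\mathbb E_\nu\rho-1)\le\mathrm{KL}(\nu\,\|\,\text{uniform})+\frac{t^2e^2}{2k}.$$
Optimizing over $t$ yields $(\mathbb E_\nu\rho-1)^2\le(2e^2/k)\,\mathrm{KL}(\nu\,\|\,\text{uniform})$. Take $\nu$ to be the law of $\xi_{ji}$ given $\Pi=z$, and average over $z$:
$$\mathbb E(\rho_{ji}-1)^2\le\frac{2e^2}k\,I(\xi_{ji};\Pi).\tag{8}$$

The vectors $\xi_{ji}$ are independent, so $\sum_{j,i}I(\xi_{ji};\Pi)$ is at most the entropy of $\Pi$, which is at most $pLS$. Combining (6), (7) and (8),
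$$\frac g8\le\frac{8e^2}k\,pLS\le\frac{104e^2r}{k^2}\,pS.$$
Since $g\ge n/(2r)$ and $r\le9\Delta k$, we conclude that $pS=\Omega(nk^2/r^2)=\Omega(n/\Delta^2)$.

*Two samples.* Suppose that $n\le m$, and take $Y_j=(j-\frac12)n/m$. Then $G_m$ is within $1/(2m)\le\epsilon/2$ of $F$. These fixed items can be interleaved using the free random string. A two-sample algorithm thus gives a one-sample algorithm with the same space and error $3\epsilon/2$. ■

For smaller $\epsilon$, the theorem gives $\Omega(N/\log^4N)$ bits by monotonicity. For larger $\epsilon$, the bound (4) is already polylogarithmic. So Theorems 1 and 2 are optimal up to factors polylogarithmic in $M$ throughout their range.

**Theorem 5:** Let $1/n\le\epsilon\le1/32$. Estimating $D$ to within $\epsilon$ in one pass requires $\Omega(1/\epsilon)$ bits in each of these settings:

- (a) The order is adversarial, even if $F$ is uniform and known in advance.
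- (b) The order is random, but $F$ is revealed after the stream.
- (c) Two samples of size $n$, each in random order, arrive one after the other.

*Proof:* Take $r=4(\lfloor3\epsilon n\rfloor+1)$, so that $r/4>3\epsilon n$ and $g=\Omega(1/\epsilon)$. In the indexing problem, Alice holds $a\in\{0,1\}^g$ and Bob holds an index $j$. For Bob to learn $a_j$ with probability $2/3$ from one message, that message must have $\Omega(g)$ bits, even with shared randomness [20]. In each case below, Alice's message is the memory of the algorithm.

(a) Alice inserts $r/2$ items in each bin $i$. They are all positive if $a_i=1$ and evenly split otherwise. Bob inserts the other $r/2$ items of each bin, all positive in bin $j$ and evenly split elsewhere, and then the items outside the bins. By (5), $nD_n$ is $3r/4$ if $a_j=1$ and $r/2$ otherwise.

(b) Alice makes bin $i$ all positive if $a_i=1$ and all negative otherwise, and streams the whole data set in random order. Bob chooses the distribution that agrees with the uniform one outside bin $j$ and spreads the probability of that bin evenly over its right half. Then $nD_n=r$ if $a_j=1$, and $nD_n\le3r/4$ otherwise.

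(c) Proceed as in (b), but let Bob stream the $(i-\frac12)/n$ quantiles of his distribution, for $i=1,\dots,n$, in random order. This changes $nD$ by at most $1/2\le\epsilon n/2$.

In each case the gap of $r/4$ is more than twice the total error, so Bob learns $a_j$. ■

By part (b), any sketch that answers all rank queries to within $\epsilon n$ needs $\Omega(1/\epsilon)$ bits even in random order. Algorithm 1 therefore does use less space than every quantile sketch.

The construction in part (a) also applies to the decision itself. If $r$ is a multiple of 4 close to $1.6K_\alpha\sqrt n$, the two possible values of $\sqrt nD_n$ tend to $0.8K_\alpha$ and $1.2K_\alpha$. Reproducing the test's decision on every adversarially ordered data set thus takes $\Omega(\sqrt n)$ bits, even with this margin. This is why the error bar in Theorem 3 cannot be short for all data.

## VIII. Conclusions

On randomly ordered streams of known length, with the reference distribution fixed or the two samples interleaved, the KS statistic can be estimated to within $\epsilon$ in $\tilde\Theta(1+1/(\epsilon^2N))$ space. At the precision of the test this is polylogarithmic, where earlier estimators needed $\Omega(\sqrt N)$. In adversarial order or with separate sketches, no comparable worst-case estimate exists. For fixed-precision data, however, a small linear sketch still preserves the power of the test and nearly preserves its level.

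Several questions remain. Our upper and lower bounds differ by logarithmic factors. Algorithm 1 needs the sample sizes in advance, and Theorem 3 would benefit from faster post-processing. Finally, our constants are large and we have run no experiments, so we do not know the stream length at which these algorithms overtake quantile sketches in practice.

## References

[1] A. Lall. Data streaming algorithms for the Kolmogorov-Smirnov test. In *IEEE Big Data*, 2015.

[2] M. Greenwald and S. Khanna. Space-efficient online computation of quantile summaries. In *SIGMOD*, 2001.

[3] G. Cormode and P. Veselý. A tight lower bound for comparison-based quantile summaries. In *PODS*, 2020.

[4] Z. Karnin, K. Lang, and E. Liberty. Optimal quantile approximation in streams. In *FOCS*, 2016.

[5] M. Gupta, M. Singhal, and H. Wu. Optimal quantile estimation: Beyond the comparison model. In *FOCS*, 2024.

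[6] B. Eck, D. Kabakci-Zorlu, and A. Ba. Two-sample KS test with approxQuantile in Apache Spark. arXiv:2312.09380, 2023.

[7] C. J. Lebeda and J. Tětek. Testing identity of distributions under Kolmogorov distance in polylogarithmic space. arXiv:2410.22123, 2024.

[8] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. In *FOCS*, 1978.

[9] S. Guha and A. McGregor. Stream order and order statistics: Quantile estimation in random-order streams. *SIAM J. Comput.*, 38(5), 2009.

[10] S. Agrawal, M. Shadravan, and C. Stein. Submodular secretary problem with shortlists. In *ITCS*, 2019.

[11] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NIPS*, 2014.

[12] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

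[13] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283, 2024.

[14] G. Cormode and S. Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. *J. Algorithms*, 55, 2005.

[15] L. Wang, G. Luo, K. Yi, and G. Cormode. Quantiles over data streams: An experimental study. In *SIGMOD*, 2013.

[16] J. Bulánek, R. Kumar, R. Meka, J. Nelson, and T. Sarlós. A matrix factorization approach in turnstile streaming. arXiv:2607.28819, 2026.

[17] N. Alon, P. B. Gibbons, Y. Matias, and M. Szegedy. Tracking join and self-join sizes in limited storage. In *PODS*, 1999.

[18] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[19] P. Massart. The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Probab.*, 18(3), 1990.

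[20] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 8(1), 1999.
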